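\documentclass[12pt,authoryear,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
{\renewcommand\theinnerassumption{#1}\innerassumption}
{\endinnerassumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\vtn}{\hat{\vt}_n}
\newcommand{\vtns}{\hat{\vt}_n^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\an}{\tilde{\alpha}_n}
\newcommand{\ans}{\tilde{\alpha}_n^*}
\newcommand{\ainf}{\tilde{\alpha}_\infty}
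\newcommand{\Ys}{Y_{i,n}^*}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{A Random Walk Proof of the Limit Theorems for a Goodness-of-Fit Test in Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the limit theorems behind the goodness-of-fit test of Kremling and Dikta. The null limit of the test process and the almost sure limit of its parametric bootstrap version follow from one argument: after symmetrization, the process on an interval is a simple random walk, so Doob's inequality gives tightness. No chaining, entropy bound or Donsker-type theorem is used. Three of the original conditions prove unnecessary, among them a continuity condition that fails for Poisson regression.
\end{abstract}

\begin{keyword}
Distributional regression \sep Parametric bootstrap \sep Symmetrization \sep Weak convergence
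\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A distributional regression model prescribes the entire law of a response $Y\in\R$ given covariates $X\in\R^p$. Prediction intervals derived from such a model are only as reliable as the model itself, so it has to be checked against the data. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and a family of conditional distribution functions $F(\cdot|\vt,x)$, $\vt\in\Theta\subseteq\R^q$, the task is to test
\[
H_0:\ \P(Y\le\cdot\,|X)=F(\cdot|\vt_0,X)\ \text{ for some }\vt_0\in\Theta
\]
against its negation $H_1$. \citet{kd} do so by comparing the empirical distribution function of the responses with the average of the fitted conditional distribution functions. Their main result is that the scaled difference has a Gaussian limit under $H_0$ (their Theorem~1) and that the parametric bootstrap reproduces this limit almost surely (their Theorem~3). We give a simpler proof of both statements.

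The difficulty lies in asymptotic tightness. For the original sample, Kremling and Dikta split the process into three parts. These are treated by Donsker's theorem, by the uniform entropy theorem for a VC class, and by a tightness criterion for continuous processes. For the bootstrap they start afresh and verify the five conditions of the functional central limit theorem for manageable triangular arrays; see \citet{pollard1990} and \citet[Theorem~11.16]{kosorok}.

Other routes also rest on a functional limit theorem. The process is a section of the one studied by \citet{andrews}, which is indexed by both response and covariates. As Kremling and Dikta point out, his results require stronger assumptions. One could instead invoke the bracketing theorem \citep[Theorem~19.5]{vdv} for the sample, and the theory of empirical processes of non-identically distributed variables \citep{shorack,koul} for the bootstrap. This shortens the text but leaves the work to the cited results. The elementary proof of Donsker's theorem by \citet{marckert} is for i.i.d.\ uniform variables and uses the invariance principle for random walks.

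We prove tightness directly. The device is to attach random signs to the observations and sort them, which turns a supremum over half-lines into the maximum of a random walk. It is not new: \citet{marcuszinn} used it to bound weighted empirical processes of non-identically distributed variables, and symmetrization is a textbook method \citep[Chap.~II]{pollard1984}. Summing fourth moments over the cells of a grid is familiar from \citet{billingsley}, and the separation of the estimation effect goes back to \citet{durbin}. Our contribution is to reduce both theorems to this device, with the help of the observation that the drift caused by estimation is automatically regular. The resulting proof has the following features:
\begin{itemize}
\item Its only maximal inequality is Doob's, applied to the simple random walk.
\item It treats the sample and the bootstrap sample at once.
\item It makes no distinction between continuous and discrete responses.
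\item It needs only a subset of the original assumptions.
\end{itemize}

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:asymp} and~\ref{sec:boot} state the two limit theorems, and Section~\ref{sec:cons} adds consistency, which follows from the same estimates. Section~\ref{sec:ex} shows that one of the dropped assumptions was a real restriction. All proofs of the theorems are in the appendix. References to \citet{kd} follow the numbering of the accepted version.

\section{Definition of the test statistic}
\label{sec:def}

We write $|\cdot|$ for the Euclidean norm, $\norm{z}=\sup_{t\in\Rb}|z(t)|$ for a function $z$ on $\Rb=[-\infty,\infty]$, and $H$ for the law of $X$. Let $\hat F_{Y,n}$ be the empirical distribution function of the responses, and put
\[
G_n(t,\vt)\coloneqq\frac1n\sumin F(t|\vt,X_i),\qquad
e_t(x,y;\vt)\coloneqq\ind{y\le t}-F(t|\vt,x).
\]
With an estimator $\vtn$, the test rejects for large values of $\norm{\an}$, where
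\[
\an(t)\coloneqq\sqrt n\big(\hat F_{Y,n}(t)-G_n(t,\vtn)\big)
=\frac1{\sqrt n}\sumin e_t(X_i,Y_i;\vtn),\qquad t\in\Rb.
\]
Under $\P_{\vt_0}$, the covariate has law $H$ and the response has conditional distribution function $F(\cdot|\vt_0,X)$. Its marginal distribution function is then $G(t)\coloneqq\E[F(t|\vt_0,X)]$.

The arrow $\Rightarrow$ denotes weak convergence in the space $\ell^\infty(\Rb)$ of bounded functions with norm $\norm{\cdot}$, in the sense of \citet[Chap.~18]{vdv}. Probabilities of non-measurable sets are outer probabilities, and wp1 means with probability one.

\section{Asymptotic null distribution}
\label{sec:asymp}

There is one assumption on the model and one on the estimator. We keep the labels of \citet{kd} to ease comparison.

\begin{assumption}{M1}
\label{ass:m1}
\hfill
\begin{enumerate}[(i)]
\item On some neighborhood $V\subseteq\Theta$ of $\vt_0$, all the maps $\vt\mapsto F(t|\vt,x)$, $t\in\Rb$, are differentiable, provided that $x$ lies outside an $H$-null set.
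\item Let $W(t)\coloneqq\E[\partial_\vt F(t|\vt_0,X)]\in\R^q$ and
\[
\Delta_n(r)\coloneqq\sup_{|\vt-\vt_0|\le r}\norm{\partial_\vt G_n(\cdot,\vt)-W}.
\]
Then $\Delta_n(r_n)\to0$ in probability for each deterministic sequence $0\le r_n\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}{E1}
\label{ass:e1}
For some $L$ with $\E[L(X,Y;\vt_0)]=0$ and $\E|L(X,Y;\vt_0)|^2<\infty$,
\[
\sqrt n(\vtn-\vt_0)=\frac1{\sqrt n}\sumin L(X_i,Y_i;\vt_0)+o_\P(1).
\]
\end{assumption}

\begin{theorem}
\label{thm:null}
If $H_0$, \ref{ass:m1} and \ref{ass:e1} hold, then $\an\Rightarrow\ainf$, where $\ainf$ is a tight centered Gaussian process with covariance function
\begin{equation}
\label{eq:K}
K(s,t)=\E_{\vt_0}\big[(e_s-W(s)^TL)(e_t-W(t)^TL)\big].
\end{equation}
Here $e_s$, $e_t$ and $L$ are evaluated at $(X,Y;\vt_0)$.
\end{theorem}

Multiplying out gives the covariance in the form stated by Kremling and Dikta:
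\begin{align*}
K(s,t)={}&\P_{\vt_0}(Y\le\min(s,t))-\E[F(s|\vt_0,X)F(t|\vt_0,X)]\\
&-W(t)^T\E_{\vt_0}[e_sL]-W(s)^T\E_{\vt_0}[e_tL]+W(s)^T\mathrm{COV}_{\vt_0}(L)\,W(t).
\end{align*}
Thus Theorem~\ref{thm:null} is their Theorem~1 without their condition M1(iii), the uniform continuity of $W$.

The proof runs as follows. Up to a negligible error, $\an$ equals $Z_n-W^TS_n$, where $Z_n$ is the process with the true parameter and $S_n$ is the normalized sum in \ref{ass:e1}. On an interval of probability $\mu$, the random walk bound shows that the oscillation of $Z_n$ has fourth moment $O(\mu^2+\mu/n)$. Summed over a grid with cells of probability at most $\delta$, this is $O(\delta+1/n)$. The drift $W$ is a uniform limit of difference quotients of distribution functions, so the grid can be chosen to make $W$ nearly constant on each cell as well.

\section{Parametric bootstrap method}
\label{sec:boot}

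Since $K$ is unknown, critical values are obtained by resampling. The covariates are held fixed, independent responses $\Ys\sim F(\cdot|\vtn,X_i)$ are drawn, and the parameter is estimated again from the pairs $(X_i,\Ys)$. With the new estimate $\vtns$, the bootstrap process is
\[
\ans(t)\coloneqq\frac1{\sqrt n}\sumin e_t(X_i,\Ys;\vtns).
\]
Probability and expectation given the data are denoted by $\P_n^*$ and $\E_n^*$.

\begin{assumption}{M2}
\label{ass:m2}
For each deterministic sequence $0\le r_n\to0$, we have $\Delta_n(r_n)\to0$ wp1.
\end{assumption}

\begin{assumption}{ME2}
\label{ass:me2}
If $\ell$ is one of the functions $e_se_t$, $e_sL$ and $LL^T$, with $s,t\in\R$, then
\[
\frac1n\sumin\E_n^*[\ell(X_i,\Ys;\vtn)]\to\E_{\vt_0}[\ell(X,Y;\vt_0)]\quad\text{wp1}.
\]
\end{assumption}

\begin{assumption}{E2}
\label{ass:e2}
\hfill
\begin{enumerate}[(i)]
\item Wp1, $\sqrt n(\vtns-\vtn)=n^{-1/2}\sumin L(X_i,\Ys;\vtn)+o_{\P_n^*}(1)$.
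\item Wp1, $\E_n^*[L(X_i,\Ys;\vtn)]=0$ for all $i\le n$.
\item For some $\kappa>0$, the function
$M(x)\coloneqq\sup_{\vt\in V}\int|L(x,y;\vt)|^{2+\kappa}F(dy|\vt,x)$
is $H$-integrable.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:boot}
Suppose that $\vtn\to\vt_0$ wp1 and that \ref{ass:m1}, \ref{ass:m2}, \ref{ass:me2} and \ref{ass:e2} hold. Then, for almost every data sequence, $\ans\Rightarrow\ainf$ under $\P_n^*$, where $\ainf$ is a tight centered Gaussian process with covariance function \eqref{eq:K}.
\end{theorem}

This is Theorem~3 of \citet{kd} without three of its conditions: the uniform continuity of $W$ in M1(iii), the boundedness of $W$ in M2(ii), and the convergence of interval probabilities in ME2(i). As in their theorem, $H_0$ need not hold. The exceptional sets in \ref{ass:m2} and \ref{ass:me2} may depend on $(r_n)$ and on $(s,t)$.

\section{Consistency of the test}
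\label{sec:cons}

The test detects every alternative that is visible in the true marginal distribution function $F_Y$ of the response.

\begin{assumption}{H1}
\label{ass:h1}
No $\vt\in\Theta$ satisfies $F_Y=\E[F(\cdot|\vt,X)]$.
\end{assumption}

\begin{assumption}{E3}
\label{ass:e3}
The estimator $\vtn$ has a limit $\vt_1\in\Theta$ in probability.
\end{assumption}

\begin{theorem}
\label{thm:cons}
Fix a level $\gamma\in(0,1)$ and let $c_n$ be the smallest $c$ with $\P_n^*(\norm{\ans}>c)\le\gamma$. Suppose that \ref{ass:h1} and \ref{ass:e3} hold, and that \ref{ass:m1}, \ref{ass:me2} and \ref{ass:e2} hold with $\vt_0=\vt_1$. Then $\P(\norm{\an}>c_n)\to1$.
\end{theorem}

This recovers Theorem~5 of \citet{kd}. The bootstrap limit is not needed for it, because $c_n=o_\P(\sqrt n)$ is enough.

\section{An example}
\label{sec:ex}

Consider Poisson regression with mean $\lambda=\exp(\vt^Tx)$. Let the first coordinate of $X$ be $1$, and let $\E\exp(c|X|)<\infty$ for all $c$. This includes the null model of the second simulation study in \citet{kd}. With $\pi_k=\exp(-\lambda)\lambda^k/k!$, we have
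\[
\partial_\vt F(t|\vt,x)=-x\lambda\pi_k\quad\text{for }k\le t<k+1,\ k=0,1,\dots,
\]
and the derivative vanishes for $t<0$. The first coordinate of $W$ therefore jumps at $0$, so the original continuity condition fails.

Assumptions \ref{ass:m1} and \ref{ass:m2} do hold. The second derivative in $\vt$ has norm at most $|x|^2\lambda(1+2\lambda)$, which has an integrable bound near $\vt_0$. Hence $\Delta_n(r_n)\le\Delta_n(0)+O(r_n)$ wp1. To see that $\Delta_n(0)\to0$ wp1, apply the strong law to each $k\le k_0$ and to $|x|\lambda\sum_{k>k_0}\pi_k$. The latter function dominates all remaining derivatives, and its mean vanishes as $k_0\to\infty$. In particular, Theorem~\ref{thm:null} covers this model for every estimator that satisfies \ref{ass:e1}.

\appendix
\section{Proofs}

Besides basic facts such as the strong law, Slutsky's lemma and Egorov's theorem, we use the following three results.

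\begin{description}
\item[Doob's inequality.] A martingale $(R_k)$ satisfies $\E\max_{k\le N}R_k^4\le(4/3)^4\,\E R_N^4$.

\item[Central limit theorem in $\R^d$.] We need the i.i.d.\ version and Lyapunov's version, a consequence of \citet[Proposition~2.27]{vdv}. Let $U_{1,n},\dots,U_{n,n}$ be independent and centered. If $n^{-1}\sum_i\E[U_{i,n}U_{i,n}^T]\to\Sigma$ and $\limsup_n n^{-1}\sum_i\E|U_{i,n}|^{2+\kappa}<\infty$ for some $\kappa>0$, then $n^{-1/2}\sum_iU_{i,n}$ converges in law to $\mathcal N(0,\Sigma)$.

\item[Characterization of weak convergence.] Processes $A_n$ with bounded paths converge weakly in $\ell^\infty(\Rb)$ to a tight limit if and only if their finite-dimensional distributions converge and, for all $\eps,\eta>0$, there is a finite partition $(B_j)$ of $\Rb$ with
\begin{equation}
\label{eq:crit}
\limsup_{n\to\infty}\P\Big(\max_j\sup_{s,t\in B_j}|A_n(s)-A_n(t)|\ge\eps\Big)\le\eta.
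\end{equation}
See \citet[Theorem~18.14]{vdv}.
\end{description}

The first lemma is the random walk bound.

\begin{lemma}
\label{lem:walk}
Let $(X_i,Y_i)$, $i\le n$, be independent pairs, not necessarily identically distributed, and let $F(\cdot|X_i)$ be the conditional distribution function of $Y_i$ given $X_i$. For $-\infty\le a<b\le\infty$, put
\[
Z(t)=\frac1{\sqrt n}\sumin\big(\ind{Y_i\le t}-F(t|X_i)\big),\qquad
\mu=\frac1n\sumin\P(a<Y_i<b).
\]
Then
\[
\E\sup_{a\le t<b}|Z(t)-Z(a)|^4\le152\,\mu\Big(\mu+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
Given all pairs, draw independent $Y_i'\sim F(\cdot|X_i)$. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of everything else, and write $h_t=I_{(a,t]}$. Then $\sqrt n(Z(t)-Z(a))$ is the conditional expectation of $\sum_i(h_t(Y_i)-h_t(Y_i'))$ given the original pairs. Exchanging $Y_i$ and $Y_i'$ for any set of indices preserves the joint law. Jensen's inequality, this symmetry and $|u-v|^4\le8(u^4+v^4)$ therefore give
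\[
n^2\,\E\sup_t|Z(t)-Z(a)|^4
\le\E\sup_t\Big|\sum_i\sigma_i\big(h_t(Y_i)-h_t(Y_i')\big)\Big|^4
\le16\,\E\sup_t\Big|\sum_i\sigma_ih_t(Y_i)\Big|^4.
\]
By right-continuity, these suprema may be taken over the rationals in $(a,b)$.

Now condition on $Y_1,\dots,Y_n$ and list the $N$ observations in $(a,b)$ in increasing order, breaking ties by index. Their signs are the steps of a simple random walk $R_0=0,R_1,\dots,R_N$, and each sum $\sum_i\sigma_ih_t(Y_i)$ is one of its positions. A walk of $N$ steps has fourth moment $3N^2-2N$. By Doob's inequality, the right-hand side above is at most $16\cdot(4/3)^4\cdot3\,\E N^2\le152\,\E N^2$. Finally, $N$ is a sum of independent indicators with $\E N=n\mu$, so $\E N^2\le n^2\mu^2+n\mu$.
\end{proof}

Next we turn to the drift. Let $\vt$ and $\vt'$ lie in a closed ball of radius $r$ around $\vt_0$ that is contained in $V$. The mean value theorem, applied to the average $G_n(t,\cdot)$ for each $t$, gives
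\begin{equation}
\label{eq:mvt}
\norm{G_n(\cdot,\vt')-G_n(\cdot,\vt)-W^T(\vt'-\vt)}\le\Delta_n(r)\,|\vt'-\vt|.
\end{equation}

\begin{lemma}
\label{lem:grid}
Under \ref{ass:m1}, $W$ is bounded, and for each $\delta>0$ there is a grid $-\infty=t_0<\dots<t_J=\infty$ such that $G$ and $W$ oscillate by at most $\delta$ on every cell $[t_{j-1},t_j)$.
\end{lemma}

\begin{proof}
By \ref{ass:m1}, we can fix a large $n$ and one realization of the covariates with $\Delta_n(1/n)\le\delta/(4q)$. Let $u_k$ be the $k$th unit vector. By \eqref{eq:mvt}, the coordinate $W_k$ is uniformly within $\delta/(4q)$ of
\[
n\big(G_n(\cdot,\vt_0+u_k/n)-G_n(\cdot,\vt_0)\big),\qquad k=1,\dots,q.
\]
In particular, $W$ is bounded. A distribution function oscillates by at most $1/m$ on the cells of any grid that contains its quantiles of orders $1/m,\dots,(m-1)/m$. Form the grid from these quantiles of $G$ and of the $q+1$ distribution functions in the display. On each cell, $G$ then oscillates by at most $1/m$ and $W$ by at most $2nq/m+\delta/2$. It remains to take $m$ large.
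\end{proof}

The following setting covers both the sample and the bootstrap sample. Assume \ref{ass:m1} and keep $G$, $W$ and $K$ as defined above. Let $\tau_n\to\vt_0$ be deterministic. For each $n$, let $(X_i,Y_{i,n})$, $i\le n$, be independent pairs such that $Y_{i,n}$ has distribution function $F(\cdot|\tau_n,X_i)$ given $X_i$. The $X_i$, from which $G_n$ and $\Delta_n$ are computed, may now be random or constant, as long as they avoid the null set in \ref{ass:m1}(i). Put
\[
Z_n(t)\coloneqq\frac1{\sqrt n}\sumin e_t(X_i,Y_{i,n};\tau_n),\qquad
r_n\coloneqq|\tau_n-\vt_0|+n^{-1/4}.
\]

\begin{proposition}
\label{prop:main}
Let $T_n$ be estimators with $\sqrt n(T_n-\tau_n)=S_n+o_\P(1)$, and suppose that
\begin{enumerate}[(a)]
\item $\Delta_n(r_n)\to0$ in probability;
\item $\norm{\E G_n(\cdot,\tau_n)-G}\to0$;
\item every vector $(Z_n(s_1),\dots,Z_n(s_k),S_n)$ converges in law to a centered normal vector, whose covariances are the second moments of $(e_{s_1},\dots,e_{s_k},L)(X,Y;\vt_0)$ under $\P_{\vt_0}$.
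\end{enumerate}
Then the process $\beta_n(t)\coloneqq n^{-1/2}\sumin e_t(X_i,Y_{i,n};T_n)$ converges weakly to a tight centered Gaussian process with covariance function \eqref{eq:K}.
\end{proposition}

\begin{proof}
We compare $\beta_n=Z_n-\sqrt n\,(G_n(\cdot,T_n)-G_n(\cdot,\tau_n))$ with $A_n\coloneqq Z_n-W^TS_n$. By (c), $S_n$ is bounded in probability. So, with probability tending to one, both $T_n$ and $\tau_n$ are within $r_n$ of $\vt_0$. Then \eqref{eq:mvt}, (a) and the boundedness of $W$ give
\[
\norm{\beta_n-A_n}\le\Delta_n(r_n)\sqrt n\,|T_n-\tau_n|+\norm{W}\,\big|\sqrt n(T_n-\tau_n)-S_n\big|=o_\P(1).
\]
By (c), the finite-dimensional distributions of $A_n$ have centered normal limits with covariance $K$. Only \eqref{eq:crit} is left to check.

Take the grid of Lemma~\ref{lem:grid} and write
\[
\osc(z)\coloneqq\max_j\sup_{t_{j-1}\le t<t_j}|z(t)-z(t_{j-1})|,\qquad
\mu_{j,n}\coloneqq\frac1n\sumin\P(t_{j-1}<Y_{i,n}<t_j).
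\]
We have $\sum_j\mu_{j,n}\le1$, and $\mu_{j,n}\to G(t_j-)-G(t_{j-1})\le\delta$ by (b). Summing Lemma~\ref{lem:walk} over the cells yields
\[
\limsup_n\E[\osc(Z_n)^4]\le152\limsup_n\sum_j\mu_{j,n}\Big(\mu_{j,n}+\frac1n\Big)\le152\,\delta.
\]
Since $\osc(A_n)\le\osc(Z_n)+\delta|S_n|$, Markov's inequality gives
\[
\limsup_n\P(\osc(A_n)>2\eps)\le\frac{152\,\delta}{\eps^4}+\limsup_n\P\Big(|S_n|>\frac\eps\delta\Big).
\]
For each $\eps>0$, the right-hand side tends to zero with $\delta$. The cells and $\{\infty\}$ form a partition of $\Rb$, for which the maximum in \eqref{eq:crit} is at most $2\osc(A_n)$. Hence \eqref{eq:crit} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Apply Proposition~\ref{prop:main} with $Y_{i,n}=Y_i$, $\tau_n=\vt_0$, $T_n=\vtn$ and $S_n=n^{-1/2}\sum_iL(X_i,Y_i;\vt_0)$. Condition (a) is a case of \ref{ass:m1}(ii), and (b) holds because $\E G_n(\cdot,\vt_0)=G$. Condition (c) is the central limit theorem for i.i.d.\ vectors, which are centered and square integrable by $H_0$ and \ref{ass:e1}.
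\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Under $\P_n^*$, the covariates and $\vtn$ are constants. By \ref{ass:e2}(i), we may take $Y_{i,n}=\Ys$, $\tau_n=\vtn$, $T_n=\vtns$ and $S_n=n^{-1/2}\sum_iL(X_i,\Ys;\vtn)$ in Proposition~\ref{prop:main}. We check that (a)--(c) hold outside a single null set of data sequences.

(a) The radii $r_n$ now depend on the data and tend to zero wp1. By Egorov's theorem, on an event of probability arbitrarily close to one they are eventually bounded by a deterministic null sequence. Since $\Delta_n(r)$ is non-decreasing in $r$, \ref{ass:m2} gives $\Delta_n(r_n)\to0$ wp1.

(b) We use the Glivenko--Cantelli argument. Apply the strong law to $G_n(t,\vt_0)$ and $G_n(t-,\vt_0)$ at the grid points of Lemma~\ref{lem:grid}. By monotonicity, $\limsup_n\norm{G_n(\cdot,\vt_0)-G}\le\delta$ wp1. As $\delta$ is arbitrary,
\begin{equation}
\label{eq:gc}
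\norm{G_n(\cdot,\vt_0)-G}\to0\quad\text{wp1}.
\end{equation}
Moreover, $\norm{G_n(\cdot,\vtn)-G_n(\cdot,\vt_0)}\le(\norm{W}+\Delta_n(r_n))\,r_n\to0$ by \eqref{eq:mvt}.

(c) The vectors $(e_{s_1},\dots,e_{s_k},L)(X_i,\Ys;\vtn)$ are independent under $\P_n^*$. They are centered by construction and by \ref{ass:e2}(ii). They satisfy Lyapunov's moment bound wp1, because $|e_s|\le1$ and, once $\vtn\in V$,
\[
\frac1n\sumin\E_n^*|L(X_i,\Ys;\vtn)|^{2+\kappa}\le\frac1n\sumin M(X_i)\to\E M(X)<\infty.
\]
Outside one null set, \ref{ass:me2} gives the required limits of the averaged second moments for all rational arguments. For real $s<s'$, bounding the variance of an indicator by its mean and using (b), we get
\[
\frac1n\sumin\E_n^*\big[(e_{s'}-e_s)^2(X_i,\Ys;\vtn)\big]\le G_n(s',\vtn)-G_n(s,\vtn)\to G(s')-G(s).
\]
Likewise, $\E_{\vt_0}[(e_{s'}-e_s)^2(X,Y;\vt_0)]\le G(s')-G(s)$. This bound vanishes as $s'\downarrow s$ through the rationals. By the Cauchy--Schwarz inequality, the limits in \ref{ass:me2} thus hold for all real arguments, with no further exceptional set. Since $e_{\pm\infty}=0$, Lyapunov's theorem gives (c).
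\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Set $\vt_0=\vt_1$, so that $d\coloneqq\norm{F_Y-G}>0$ by \ref{ass:h1}. Let $\P$ refer to the data and the resample jointly. If $T_n\to\vt_0$ in probability, there is a deterministic sequence $\rho_n\to0$ with $\P(|T_n-\vt_0|>\rho_n)\to0$. Then \eqref{eq:mvt}, Lemma~\ref{lem:grid} and \eqref{eq:gc}, which need only \ref{ass:m1}, show that
\begin{equation}
\label{eq:plug}
\norm{G_n(\cdot,T_n)-G}=o_\P(1).
\end{equation}
With $T_n=\vtn$ and the Glivenko--Cantelli theorem, this gives $\norm{\an}/\sqrt n\to d$ in probability.

Let $Z_n$ and $S_n$ be the bootstrap quantities of the previous proof. By \ref{ass:e2}(ii) and \ref{ass:me2}, $\E_n^*|S_n|^2$ has a finite limit wp1. Hence \ref{ass:e2}(i) and dominated convergence give $\vtns-\vtn=o_\P(1)$, so \eqref{eq:plug} also holds for $T_n=\vtns$. Lemma~\ref{lem:walk} on the whole line gives $\E_n^*\norm{Z_n}^4\le304$. Therefore
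\[
\frac{\norm{\ans}}{\sqrt n}\le\frac{\norm{Z_n}}{\sqrt n}+\norm{G_n(\cdot,\vtns)-G_n(\cdot,\vtn)}=o_\P(1).
\]
If $c_n>d\sqrt n/2$, then $\P_n^*(\norm{\ans}>d\sqrt n/2)>\gamma$. By Markov's inequality, this has probability at most $\gamma^{-1}\P(\norm{\ans}>d\sqrt n/2)\to0$. So $c_n\le d\sqrt n/2<\norm{\an}$ with probability tending to one.
\end{proof}

\end{document}
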